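# Sharp Finite-Time Convergence of the Homogeneous Momentum Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the continuous-time homogeneous momentum optimizer HomM converges in finite time, and how its settling time depends on the dimension. Let $\alpha\in(-1,0)$ be the homogeneity degree and $\eta$ the Łojasiewicz exponent of the objective. With damped momentum, finite-time convergence is guaranteed exactly when $|\alpha|>2-1/\eta$. In the proportional–integral regime, the exact condition is $|\alpha|>4\eta-2$. Neither result requires convexity, and the first includes the pure heavy-ball case. In that case, the worst-case settling time over smooth Polyak–Łojasiewicz functions on $\mathbb R^n$ has exact order $n^{|\alpha|/(4-3|\alpha|)}$. For convex members of the same class, it is bounded independently of $n$.

## 1 Introduction

Differential equations are a standard tool for studying optimization algorithms. They allow a guarantee with no counterpart for ordinary gradient flow: a rescaled flow can reach a minimizer at a finite time (see, e.g., normalized flows in Cortés (2006) and rescaled flows in Romero & Benosman (2020)).

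Practical optimizers also use momentum and scale each coordinate separately. Baranwal et al. (2022) proved fixed-time convergence of one such flow under the Polyak–Łojasiewicz (PL) inequality. The paper that introduced HomM, cited below as [HomM], scales the parameter and momentum equations by the same element-wise factor. Its Theorems 2 and 3 assert finite-time convergence for smooth objectives that are strongly convex, or PL with a unique minimizer. Both works use an energy that dissipates through the gradient and the momentum simultaneously. In [HomM], the resulting decay constant vanishes when either mixing parameter, $\beta$ or $\gamma$, equals one. The heavy-ball and proportional–integral (PI) cases are therefore left unproved.

The closest subsequent result is due to Zhou, Li & Nagahara (2026), who use one scaling factor common to all coordinates. They allow Łojasiewicz exponents $\eta<3/4$ under the condition $|\alpha|>4\eta-2$. They assume a positive definite Hessian for heavy ball and strong convexity for PI. Shi (2026) treats other inertial feedback laws, including at flat minima, under growth conditions around an isolated minimizer.

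This paper settles the question for the element-wise dynamics over the whole range of $\beta$ and $\gamma$. The contributions are: **1)** *Exact thresholds:* We find the sharp condition on $\alpha$ for every $\eta\in[1/2,1)$, without Hessian conditions. A Lipschitz gradient is assumed only if $\beta=1$, and a unique minimizer only if $\gamma=1$. The same thresholds hold for the flow of Zhou et al. **2)** *Exact dimension dependence:* For $\gamma<1$ and $\beta\ge1/2$, the worst-case settling time on smooth PL functions has order $\min\{(1-\beta)^{-1},n^{|\alpha|/(4-3|\alpha|)}\}$. Convexity removes the dependence on both $\beta$ and $n$.

Section 2 collects the tools, and Section 3 recalls the dynamics. Section 4 states the convergence theorems, and Section 5 the matching lower bounds. Section 6 compares them with earlier work. Proofs are in the Appendix.

## 2 Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ the $\ell^p$ norm. For $x:\mathbb R\to\mathbb R^n$, put $\|x\|_{L^p}^p=\int\|x(t)\|_p^p\,dt$. The positive constants $c,C$ may change from line to line.

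**Definition 1** (cf. Bhat & Bernstein (2000))**.** *The settling time $T_s\in[0,\infty]$ of a solution is the first time after which it rests at an equilibrium. An equilibrium is finite-time stable if it is Lyapunov stable and every solution starting near it settles there in finite time.*

We use an integral criterion of the kind common in energy decay estimates (see Komornik (1994)).

**Lemma 1.** *Let $V\ge0$ be continuous and $0<m<k$. Suppose $\int_t^\infty V^m\le KV(t)^k$ for all $t\ge0$. Then $V(t)=0$ for $t\ge\frac{k}{k-m}KV(0)^{k-m}$.*

Indeed, $I(t)=\int_t^\infty V^m$ satisfies $\dot I\le-(I/K)^{m/k}$ and $I(0)\le KV(0)^k$, and integration gives the claim. We also need two classical theorems.

**Theorem 1** (Riesz (1928))**.** *The Hilbert transform $\mathcal H$, with Fourier multiplier $-i\,\mathrm{sgn}\,\xi$, is bounded on $L^p(\mathbb R)$ for $1<p<\infty$.*

**Theorem 2** (Wells (1973), Le Gruyer (2009))**.** *Let $E\subset\mathbb R^d$. Suppose $u:E\to\mathbb R$ and $P:E\to\mathbb R^d$ satisfy, for all $x,y\in E$,*
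$$|u(x)-u(y)-P(y)^\top(x-y)|\le M\|x-y\|^2,\qquad\|P(x)-P(y)\|\le M\|x-y\|.$$
*Then some $F\in C^1(\mathbb R^d)$ has $F=u$ and $\nabla F=P$ on $E$, and $\nabla F$ is $C_0M$-Lipschitz with an absolute constant $C_0$.*

Finally, if $\nabla f$ is $L$-Lipschitz, then $\|\nabla f\|^2\le2L(f-\inf f)$. If $f$ is also convex, then (Nesterov (2004), Theorem 2.1.5)
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\,(\nabla f(x)-\nabla f(y))^\top(x-y).\tag{1}$$

## 3 Continuous-Time HomM

Let $f\in C^1(\mathbb R^n)$ with $f^*=\inf f>-\infty$. Write $\tilde f=f-f^*$, $g=\nabla f(\theta)$, $z=(g,v)$ and $r_i=(g_i^2+v_i^2)^{1/2}$. HomM is the system
$$\dot\theta_i=r_i^\alpha\big(-(1-\beta)g_i+\beta v_i\big),\qquad\dot v_i=-\kappa r_i^\alpha\big(\gamma g_i+(1-\gamma)v_i\big),\tag{2}$$
where $\alpha\in(-1,0)$, $\beta,\gamma\in(0,1]$ and $\kappa>0$. Terms with $r_i=0$ are set to zero, which makes the vector field continuous. We do not assume uniqueness of solutions; our statements cover every solution. Throughout,
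$$a=|\alpha|,\qquad q=2-a,\qquad G=\sum_ir_i^{-a}g_i^2,\qquad W=\sum_ir_i^{-a}v_i^2,\qquad S=G+W=\sum_ir_i^q.$$
The energy used in [HomM] and its derivative are
$$V=\tilde f(\theta)+\frac{\beta}{2\kappa\gamma}\|v\|^2,\qquad\dot V=-(1-\beta)G-\frac{\beta(1-\gamma)}{\gamma}W.\tag{3}$$

**Damped momentum ($\gamma<1$).** The energy dissipates $W$. In the heavy-ball case $\beta=1$, it gives no direct control of $G$.

**PI regime ($\gamma=1$, $\beta<1$).** Only $G$ is dissipated.

**Conservative case ($\beta=\gamma=1$).** The energy is constant, so no solution with $V(0)>0$ converges to a minimizer with zero momentum. Zhou et al. (2026) make the same observation for their flow.

## 4 Finite-Time Stability of HomM

**Assumption 1.** *$\nabla f$ is $L$-Lipschitz.*

**Assumption 2.** *There are $\mu,\Delta>0$ and $\eta\in[1/2,1)$ such that $\frac12\|\nabla f(x)\|^2\ge\mu\tilde f(x)^{2\eta}$ whenever $\tilde f(x)\le\Delta$.*

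The PL inequality, and hence strong convexity, gives $\eta=1/2$. The function $|x|^p$ with $p\ge2$ has $\eta=1-1/p$.

**Theorem 3.** *Let $\gamma<1$, let Assumption 2 hold, and suppose $|\alpha|>2-1/\eta$, that is, $\eta q<1$. If $\beta=1$, let Assumption 1 hold as well. Then every solution of (2) with $V(0)\le\Delta$ settles at a minimizer of $f$, and*
$$T_s\le\frac{KB^{q/2}}{1-\eta q}\,V(0)^{1-\eta q},\qquad B=\max\Big\{\frac1\mu,\frac{\beta\Delta^{2\eta-1}}{\kappa\gamma}\Big\}.$$
*Here $K$ may be any of the following that applies, with $C$ depending only on $\alpha$ and $\gamma$:*

*(a) if $\beta<1$, then $K=\max\{\frac1{1-\beta},\frac{\gamma}{\beta(1-\gamma)}\}$;*

*(b) under Assumption 1, $K=\frac C\beta\big(1+(L/\kappa)^{\frac{4-2a}{4-3a}}\,n^{\frac a{4-3a}}\big)$;*

*(c) under Assumption 1 with $f$ convex, $K=\frac C\beta\big(1+(L/\kappa)^{\frac{4-2a}{4-3a}}\big)$.*

The proof is in Appendix A.1. Part (a) is a short refinement of the computation in [HomM]; the main work lies in (b) and (c). The estimate behind (b) also applies to objectives with saddles and local minima (Appendix A.2).

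**Corollary 1.** *Let $\gamma<1$, let $f$ be real analytic, and let $\Omega$ be a closed ball. There is $\eta=\eta(f,\Omega)\in[1/2,1)$ such that, for $|\alpha|>2-1/\eta$, every solution with $\theta(t)\in\Omega$ for all $t$ settles at a critical point in finite time. If the critical points in $\Omega$ are nondegenerate, this holds for every $\alpha\in(-1,0)$.*

The PI regime needs a further assumption. For $f=\theta_1^2/2$ on $\mathbb R^2$, the momentum $v_2$ would never decay.

**Assumption 3.** *$f$ has exactly one minimizer $\theta^*$.*

**Theorem 4.** *Let $\gamma=1$ and $\beta<1$, let Assumptions 2 and 3 hold, and suppose $|\alpha|>4\eta-2$. Then every solution with $V(0)\le\Delta$ settles at $(\theta^*,0)$, and*
$$T_s\le C\,V(0)^{1-2\eta+a/2},$$
*where $C$ depends only on $\alpha,\beta,\kappa,\mu,\eta,\Delta$.*

The proof is in Appendix A.3. It also shows that Assumptions 2 and 3 imply $\|\theta-\theta^*\|\le CV^{1-\eta}$ on $\{V\le\Delta\}$. So under Assumption 3, both theorems give finite-time stability. The stability is global if Assumption 2 holds for every $\Delta$, with $\mu$ allowed to depend on $\Delta$.

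## 5 Sharpness

Neither threshold can be relaxed, even to equality or for smooth convex objectives. For $\eta=1/2$, every $\alpha\in(-1,0)$ is already covered.

**Theorem 5.** *For each $\eta\in(1/2,1)$ there is a convex $f:\mathbb R\to\mathbb R$ satisfying Assumptions 1–3 with the following property. Suppose that either $\gamma<1$ and $|\alpha|\le2-1/\eta$, or $\gamma=1$ and $|\alpha|\le4\eta-2$. Then, for all small $x_0>0$, every solution starting from $(x_0,0)$ has $T_s=\infty$.*

The proof is in Appendix A.4. The next theorem, proved in Appendix A.5, shows that the dimension factor in Theorem 3(b) is necessary.

**Theorem 6.** *Fix $\alpha$, $\kappa$ and $\gamma<1$. There are $L,\mu,\Delta,c>0$, depending only on these, such that the following holds for all $n\ge1$ and $\beta\in[1/2,1]$. Some $f:\mathbb R^n\to\mathbb R$ satisfies Assumptions 1 and 3 and the global PL inequality $\frac12\|\nabla f\|^2\ge\mu\tilde f$, and admits an initial state with $V(0)\le\Delta$ from which every solution has*
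$$T_s\ge c\,\min\big\{(1-\beta)^{-1},\ n^{a/(4-3a)}\big\}.$$

Parts (a) and (b) of Theorem 3 match this bound up to a factor independent of $n$ and $\beta$.

## 6 Comparison with Earlier Guarantees

Table 1: Conditions for finite-time convergence, with $a=|\alpha|$ and $\eta\ge1/2$.

| | Scaling | $\beta,\gamma<1$ | Heavy ball | PI |
|---|---|---|---|---|
| [HomM] | element-wise | $\eta=1/2$ | not proved | not proved |
| Zhou et al. (2026), Theorem 3.3 | common | $a>4\eta-2$ | $a>4\eta-2$ and $\nabla^2f\succ0$ | strong convexity |
| This paper (sharp) | either | $a>2-1/\eta$ | $a>2-1/\eta$ | $a>4\eta-2$ |

**Note:** Both earlier works assume a Lipschitz gradient throughout. Remark 1 covers the common scaling.

**From sufficient to exact thresholds.** With damped momentum, the condition agrees with that of Romero & Benosman (2020) for flows without momentum. A quartic minimum has $\eta=3/4$ and lies outside both earlier results in Table 1. For it, Theorem 3 applies whenever $\alpha<-2/3$, whereas no $\alpha\in(-1,0)$ suffices in the PI regime.

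**From common to element-wise scaling.** A common factor only reparametrizes time. Element-wise factors give each coordinate its own time scale. In Theorem 6, many small coordinates move quickly while dissipating little energy. They make the gradient in two other coordinates rotate too fast for momentum to build up. For heavy ball, the delay has order $n^{1/5}$ at $\alpha=-1/2$ and $n^{3/7}$ at $\alpha=-3/4$. By Theorem 3(c), convex objectives cannot produce such a delay.

## 7 Conclusion

Finite-time convergence of HomM is governed by two exact thresholds, according to whether the momentum is damped. Near the heavy-ball limit, convex and nonconvex PL objectives differ by a sharp power of the dimension. These results concern continuous time. We do not claim optimal dependence on $L$ and $\mu$, and the initial momentum in Theorem 6 is small but need not be zero.

## A Appendix

Let $q'=q/(1-a)>2$ be the conjugate exponent of $q$, and put
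$$\varepsilon=\frac a{2q}=\frac1q-\frac12=\frac12-\frac1{q'}.$$
Along any solution,
$$\|z\|^q\le S,\quad\|g\|_q^q\le S,\quad\|\dot v/\kappa\|_{q'}^{q'}\le S,\quad\|v\|\le\|v\|_q\le W^{1/2}S^\varepsilon,\quad\|\dot\theta\|_{q'}^{q'}\le(1-\beta)G+\beta W.\tag{4}$$
The first three bounds follow from $q<2$, $|g_i|\le r_i$ and $|\dot v_i|\le\kappa r_i^{1-a}$. The fourth is Hölder's inequality for $v_i=(r_i^{-a/2}v_i)\,r_i^{a/2}$. The last follows from convexity of $|\cdot|^{q'}$ and from $(r^{-a}|x|)^{q'}=r^q(|x|/r)^{q'}\le r^{-a}x^2$ for $|x|\le r$.

Solutions exist locally by Peano's theorem. By (3), $v$ is bounded, hence so is $W\le\|v\|_q^q$, and $(1-\beta)G$ is integrable. By (4), $\theta$ is then bounded on bounded time intervals. Every solution therefore extends to $[0,\infty)$.

### A.1 Proof of Theorem 3

*Proof.* Here $C$ depends only on $\alpha$ and $\gamma$. Since $V\le\Delta$ and $1\le2\eta<2$,
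$$V^{2\eta}\le2\tilde f^{2\eta}+2\Big(\frac{\beta\|v\|^2}{2\kappa\gamma}\Big)^{2\eta}\le B\|z\|^2.$$
Hence $V^{\eta q}\le B^{q/2}S$. By Lemma 1 with $m=\eta q$ and $k=1$, it suffices to prove
$$\int_{t_0}^\infty S\le KV(t_0)\qquad\text{for all }t_0\ge0.\tag{5}$$

**Part (a).** By (3), $S\le-K\dot V$, which gives (5).

**Part (b).** Put $\ell=L/\kappa$ and $Y=2V(t_0)/(\beta(1-\gamma))$. From (3), (4) and $\|g\|^2\le2L\tilde f$, we have, for $t\ge t_0$,
$$\int_{t_0}^\infty W\le Y,\qquad\int_{t_0}^\infty\|\dot\theta\|_{q'}^{q'}\le Y,\qquad\|v(t)\|^2\le\kappa Y,\qquad\|g(t)\|^2\le LY.\tag{6}$$
As in Haraux & Jendoubi (1998), we pair the momentum equation with the gradient. With Cauchy–Schwarz, this gives
$$\gamma S=\sum_ir_i^{-a}v_i\big(\gamma v_i-(1-\gamma)g_i\big)-\frac{g^\top\dot v}\kappa\le\sqrt{SW}-\frac{g^\top\dot v}\kappa.\tag{7}$$
The function $g(t)$ is locally Lipschitz, and almost everywhere
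$$|\dot g^\top v|\le L\|\dot\theta\|\,\|v\|\le Ln^\varepsilon\|\dot\theta\|_{q'}W^{1/2}S^\varepsilon.$$
Let $I=\int_{t_0}^{t_1}S$. Integrate (7), integrate $g^\top\dot v$ by parts, and use Hölder's inequality with $\frac1{q'}+\frac12+\varepsilon=1$. The result is
$$\gamma I\le\sqrt{IY}+\frac1\kappa\Big|\big[g^\top v\big]_{t_0}^{t_1}\Big|+\ell n^\varepsilon Y^{1-\varepsilon}I^\varepsilon.\tag{8}$$
By (6), the middle term is at most $2\sqrt\ell\,Y$. One of the three terms is at least $\gamma I/3$, so
$$I\le C\big(1+\sqrt\ell+(\ell n^\varepsilon)^{1/(1-\varepsilon)}\big)Y.$$
Now $\sqrt\ell\le1+\ell^{1/(1-\varepsilon)}$, $\frac1{1-\varepsilon}=\frac{4-2a}{4-3a}$ and $\frac\varepsilon{1-\varepsilon}=\frac a{4-3a}$. Letting $t_1\to\infty$ proves (5).

**Part (c).** Shift time so that $t_0=0$. By (b), the solution rests from some time $T$ on, so $I=\int_0^\infty S$ is finite. We may assume $I\ge Y>0$, since otherwise (5) is immediate.

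Extend $\theta$ and $g$ evenly to $\mathbb R$; the relation $g=\nabla f(\theta)$ is preserved. For $t<0$, set $v_i(t)=v_i(0)\big(1+\kappa t/|v_i(0)|^a\big)_+$, or $v_i(t)=0$ if $v_i(0)=0$. Both $\int_{-\infty}^0\|v\|_q^q$ and $\int_{-\infty}^0\|\dot v/\kappa\|_{q'}^{q'}$ are at most $\|v(0)\|^2/\kappa\le Y$. With (4), (6) and Hölder's inequality, we get
$$\|g\|_{L^q}\le(2I)^{1/q},\quad\|\dot\theta\|_{L^{q'}}\le(2Y)^{1/q'},\quad\|v\|_{L^q}\le2Y^{1/2}I^\varepsilon,\quad\|\dot v\|_{L^{q'}}\le\kappa(2I)^{1/q'}.\tag{9}$$

For compactly supported Lipschitz $x,y:\mathbb R\to\mathbb R^n$, define
$$\mathcal E(x,y)=\frac1{2\pi}\iint\frac{(x(t)-x(s))^\top(y(t)-y(s))}{(t-s)^2}\,ds\,dt=\int|\xi|\,\hat x^\top\overline{\hat y}\,d\xi=\int x^\top\mathcal H\dot y\,dt.$$
The equalities follow from Plancherel's theorem and $\int|e^{i\xi h}-1|^2h^{-2}dh=2\pi|\xi|$. Theorem 1, applied to each coordinate, and Cauchy–Schwarz in $\xi$ give, respectively,
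$$|\mathcal E(x,y)|\le C\|x\|_{L^q}\|\dot y\|_{L^{q'}},\qquad\Big|\int x^\top\dot y\Big|^2\le\mathcal E(x,x)\,\mathcal E(y,y).$$
The constant does not depend on $n$.

Apply (1) to each pair of times, in the spirit of Zames & Falb (1968). Together with (9), this yields
$$\mathcal E(g,g)\le L\,\mathcal E(g,\theta-\theta(T))\le CL\,I^{1/2+\varepsilon}Y^{1/2-\varepsilon}.$$
Also by (9), $\mathcal E(v,v)\le C\kappa\sqrt{IY}$. Therefore $\kappa^{-1}|\int_{\mathbb R}g^\top\dot v|\le C(\ell I^{1+\varepsilon}Y^{1-\varepsilon})^{1/2}$. By Hölder's inequality, $\kappa^{-1}|\int_{-\infty}^0g^\top\dot v|\le I^{1/q}Y^{1/q'}$. Integrating (7) over $[0,\infty)$ now gives
$$\gamma I\le\sqrt{IY}+I^{1/q}Y^{1/q'}+C\big(\ell I^{1+\varepsilon}Y^{1-\varepsilon}\big)^{1/2}.$$
One term is at least $\gamma I/3$, so $I\le C(1+\ell^{1/(1-\varepsilon)})Y$. This proves (5). □

### A.2 Proof of Corollary 1

*Proof.* Here constants may depend on the solution. The function $H=f(\theta)+\frac\beta{2\kappa\gamma}\|v\|^2$ decreases to a limit $H_\infty$, and $z$ is bounded. Replace $V$ by $H-H_\infty$. Inequality (8) remains valid, because it uses only the first two bounds of (6) and Lipschitz continuity of $\nabla f$ on $\Omega$.

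Thus $\int_0^\infty S<\infty$. Since $z$ is Lipschitz in time, $z\to0$ and $f(\theta)\to H_\infty$. Letting $t_1\to\infty$ in (8) gives
$$I(t):=\int_t^\infty S\le C\big(|f(\theta(t))-H_\infty|+\|z(t)\|^2\big).$$

By Łojasiewicz (1963), each $x$ has a neighborhood on which $|f-f(x)|^{\eta_x}\le C\|\nabla f\|$ for some $\eta_x\in[1/2,1)$. One can take $\eta_x=1/2$ at regular points and at nondegenerate critical points. A finite cover of $\Omega$ gives an exponent $\eta$ and finitely many values $c_j$ with $\min_j|f-c_j|^\eta\le C\|\nabla f\|$ on $\Omega$.

Since $g\to0$, the limit $H_\infty$ is one of the $c_j$, and it is the nearest one to $f(\theta(t))$ for large $t$. For such $t$, we have $I\le C\|z\|^{1/\eta}\le CS^{1/(\eta q)}$, that is, $\dot I\le-cI^{\eta q}$. As $\eta q<1$, both $I$ and $z$ vanish after a finite time. □

### A.3 Proof of Theorem 4

*Proof.* Assume $\theta^*=0$. We first recall the standard error bound. Where $0<\tilde f\le\Delta$, the function $h=\tilde f^{1-\eta}$ satisfies $\|\nabla h\|\ge2c_0:=(1-\eta)\sqrt{2\mu}$. Given $\theta$ with $\tilde f(\theta)\le\Delta$, let $x$ minimize $h(x)+c_0\|x-\theta\|$, so that $h(x)+c_0\|x-\theta\|\le h(\theta)$. If $h(x)>0$, then $\|\nabla h(x)\|\le c_0$, a contradiction. Hence $x=0$ and $c_0\|\theta\|\le h(\theta)$. Consequently,
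$$\|\theta\|\le CV^{1-\eta},\qquad\|v\|\le CV^{1/2}\le CV^{1-\eta}.$$

Set
$$k=2-2\eta+\tfrac a2>1,\qquad D=V^{k-1}G,\qquad X=\sum_i\theta_iv_i|v_i|^a.$$
Then $|X|\le CV^k$. With $y=(1-\beta)v+(1+a)\kappa\theta$,
$$\dot X=\sum_i|v_i|^ar_i^{-a}\big(\beta v_i^2-g_iy_i\big).$$
We have $v_i^2\le|v_i|^ar_i^{-a}(v_i^2+g_i^2)$ and $|v_i|^ar_i^{-a}\le|v_i|^{a/2}r_i^{-a/2}$. Hence
$$\beta\|v\|^2\le\dot X+\|v\|^aG+\|v\|^{a/2}\sqrt G\,\|y\|\le\dot X+CD+C\sqrt{VD}.\tag{10}$$

If $\tilde f\ge V/2>0$, then $\|g\|\ge cV^\eta$. The middle expression below increases with $\|g\|$, so
$$G\ge\frac{\|g\|^2}{(\|g\|^2+\|v\|^2)^{a/2}}\ge cV^{2\eta-a/2},$$
which means $D\ge cV$. Otherwise, $\kappa V\le\beta\|v\|^2$. In both cases $\kappa V\le\beta\|v\|^2+CD$.

Combining this with (10) and Young's inequality gives $\frac\kappa2V\le\dot X+CD$. By (3), $D=-\frac1{k(1-\beta)}\frac d{dt}V^k$. Integration yields $\int_t^\infty V\le CV(t)^k$, and Lemma 1 with $m=1$ finishes the proof. □

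**Remark 1.** *Zhou et al. (2026) replace each $r_i$ in (2) by $\|z\|$. Then $S=\|z\|^q$, and (4) holds with all norms Euclidean. The proofs of Theorem 3(a),(b) therefore apply with $n$ replaced by $1$. The proof of Theorem 4 applies with $X=\|v\|^a\theta^\top v$ and $y=(1-\beta)v+\kappa\theta+a\kappa\,vv^\top\theta/\|v\|^2$. Theorem 5 applies because the two flows coincide for $n=1$.*

### A.4 Proof of Theorem 5

*Proof.* Let $p=1/(1-\eta)>2$. Define $f$ by $f(0)=0$ and $f'(x)=\mathrm{sgn}(x)\min\{|x|^{p-1},|x|\}$. It is convex and satisfies Assumptions 1–3, for every $\Delta$ with a suitable $\mu$. For $x_0<1$, (3) keeps $\theta$ in $[-1,1]$, where $f=|\theta|^p/p$.

**Case $\gamma<1$.** We use an invariant region, as Shi (2026) does for a different flow. Let $M=2\gamma/(1-\gamma)$, and consider
$$0<\theta\le x_0,\qquad-Mg\le v\le0.$$
In this region, $-(1+M)r^{-a}g\le\dot\theta\le0$. On $v=0$ we have $\dot v<0$. On $v=-Mg$, for small $x_0$,
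$$\tfrac d{dt}(v+Mg)\ge r^{-a}g\big(\kappa\gamma-M(1+M)(p-1)x_0^{p-2}\big)>0.$$
The solution thus stays in the region while $\theta>0$. The hypothesis $\eta q\ge1$ is equivalent to $(p-1)(1-a)\ge1$. Hence $\dot\theta\ge-(1+M)g^{1-a}\ge-(1+M)\theta$, and $\theta$ never reaches zero.

**Case $\gamma=1$.** If $\beta=1$, then $V$ is constant, so let $\beta<1$. Put $\delta=\eta-\frac12>0$ and $e=2\delta+\frac q2=2\eta-\frac a2\ge1$. Suppose $V$ first vanishes at $T<\infty$. Before $T$,
$$r^2\le CV,\qquad|\theta v|\le CV^{1-\delta},\qquad|\dot V|=(1-\beta)|\theta|^{p-2}r^{-a}\theta g\le CV^{2\delta}r^{-a}\theta g.$$
It follows that
$$\tfrac d{dt}(\theta v)\le r^q-\kappa r^{-a}\theta g\le CV^{q/2}-cV^{-2\delta}|\dot V|.$$
So $Z=\theta vV^{-q/2}$ satisfies
$$|Z|\le CV^{1-e+\delta},\qquad\dot Z\le C-(c-CV^\delta)V^{-e}|\dot V|.$$
Integrating from a time $t_1$ close to $T$ gives, with a constant depending on the solution,
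$$\int_{V(t)}^{V(t_1)}s^{-e}\,ds\le C\big(1+V(t)^{1-e+\delta}\big),\qquad t_1<t<T.$$
Since $e\ge1$ and $\delta>0$, this fails as $V(t)\to0$. □

### A.5 Proof of Theorem 6

We first prescribe a trajectory and then fit an objective to it. Goujaud et al. (2025) use this strategy for cycles of discrete heavy ball on convex functions. Here the fitted function must be globally PL.

**Lemma 2.** *Let $\Lambda\ge1$, and let $x,y:[0,s_1]\to\mathbb R^d$ be $C^1$ curves. Suppose that $\|x\|,\|x'\|,\|y\|,\|y'\|\le\Lambda$, that $\|y\|\ge1$, and that for all $s,\bar s$,*
$$\|x(s)-x(\bar s)\|\ge\Lambda^{-1}\min\{|s-\bar s|,1\},\qquad\Big|\int_0^sy^\top x'\Big|\le\Lambda.$$
*Then some $f:\mathbb R^d\times\mathbb R\to\mathbb R$ satisfies Assumptions 1 and 3 and the global PL inequality, with $\nabla f(x(s),0)=(y(s),0)$ and $\tilde f(x(s),0)\le C$. Near this curve, $f$ does not depend on its last variable. The constants $L,\mu,C$ depend only on $\Lambda$.*

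*Proof.* All constants depend only on $\Lambda$.

**Interpolation.** Define
$$u(s)=\Big(4\Lambda^2+2\int_0^sy^\top x'-\|x(s)\|^2\Big)^{1/2}\ge1,\qquad P=\frac{y-x}u.$$
Then $u'=P^\top x'$, and $u,P,P'$ are bounded. With $\tau=\min\{|s-\bar s|,1\}$, this gives
$$\|P(s)-P(\bar s)\|\le C\tau,\qquad|u(s)-u(\bar s)-P(\bar s)^\top(x(s)-x(\bar s))|\le C\tau^2.$$
Since $\tau\le\Lambda\|x(s)-x(\bar s)\|$, Theorem 2 provides $F$ with $F(x(s))=u(s)$ and $\nabla F(x(s))=P(s)$. Multiply $F$ by a radial cutoff equal to $1$ for $\|x\|\le2\Lambda$ and to $0$ for $\|x\|\ge3\Lambda$. Then $F$ and $\nabla F$ are bounded by $C$ and $C$-Lipschitz.

The function $f_0(x)=\frac12F(x)^2+\frac12\|x\|^2$ has a $C$-Lipschitz gradient, and $\nabla f_0(x(s))=y(s)$. Choose $\delta=\delta(\Lambda)\le1/2$ so that $\|\nabla f_0\|\ge1/2$ within distance $2\delta$ of the curve.

**Removing other critical points.** Take $\chi:\mathbb R^d\to[0,1]$ with a bounded, $C$-Lipschitz gradient, equal to $1$ within distance $\delta$ of the curve and to $0$ at distance at least $2\delta$. To obtain it, apply Theorem 2 to these values with zero gradients, and compose with $t\mapsto\sin^2(\pi t/2)$. Take also two smooth functions on $\mathbb R$:

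- an odd $\zeta$ with $\zeta'=1$ on $[0,1]$, $\zeta'$ nonincreasing on $[0,\infty)$, and $\zeta'=0$ on $[2,\infty)$;
- a cutoff $\psi$ equal to $1$ on $[-2,2]$, supported in $[-C,C]$, with $|\psi'|\le1/(2\sup|F|+4)$.

Set
$$\Phi(x,w)=w+\psi(w)\big(F(x)-\chi(x)\zeta(w)\big),\qquad f=\tfrac12\Phi^2+\tfrac12\|x\|^2.$$
The difference $\Phi-w$ is supported in a ball of radius $C$, so $\nabla f$ is $C$-Lipschitz. Near the curve, $f=f_0$. The derivative $\sigma=\partial_w\Phi$ is at least $1/2$ for $|w|\ge2$, and equals $1-\chi\zeta'\ge0$ for $|w|\le2$.

**The PL inequality.** At a point with $\sigma<1/2$, we have $|w|<2$ and $1-\chi\le\sigma$. So $x$ lies within $2\delta$ of the curve, and $f\le C$. Since $1-\chi$ is nonnegative with Lipschitz gradient, $\|\nabla\chi\|^2\le C\sigma$. Monotonicity of $\zeta'$ gives $|w-\chi\zeta|\le2\sigma$. Therefore $\|\nabla_xf-\nabla f_0\|\le C\sqrt\sigma$.

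It follows that, for some $\sigma_0=\sigma_0(\Lambda)>0$, we have $\|\nabla f\|\ge1/4$ and $f\le C$ wherever $\sigma<\sigma_0$. Where $\sigma\ge\sigma_0$, the formula $\nabla f=(\Phi\nabla_x\Phi+x,\ \Phi\sigma)$ gives $|\Phi|+\|x\|\le C\|\nabla f\|$. Hence $f\le C\|\nabla f\|^2$ everywhere.

Finally, $\Phi(0,\cdot)$ is nondecreasing and onto, so the zeros of $f$ form a nonempty segment in $\{x=0\}$. On it $\nabla f=0$, which forces $\sigma\ge\sigma_0$. The segment is therefore a single point, and $f^*=0$. □

*Proof of Theorem 6.* Constants now depend only on $\alpha,\gamma,\kappa$. Let $N=\min\{(1-\beta)^{-1},n^{a/(4-3a)}\}$. For $f=\|\theta\|^2/2$ started at $(e_1,0)$, we have $|\dot\theta_1|\le C$, so $T_s\ge c$. We may therefore assume that $N$ is large.

Let $m$ be the largest integer with $2m+3\le N^{(4-3a)/a}$. Put $\omega=m^{a/(8-6a)}$ and $\nu=\omega^{-3}$. Then
$$2m+3\le n,\qquad\omega^2\ge cN,\qquad1-\beta\le\omega^{-2},\qquad m^{-1/2}=\omega^{3-4/a}.$$
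Call a triple of scalar $C^1$ functions $(\theta,v,g)$ a *mode* if it satisfies (2) and has $r>0$ at all times. We construct $2m+2$ modes.

**Step 1: two modes with a large gradient.** Let $g=\sin\omega t$. Write the momentum equation as $\dot v=R(g,v)$, where $R$ is continuous and odd. Consider the map
$$(\mathcal Tv)(t)=-\frac12\int_t^{t+\pi/\omega}R(g(s),v(s))\,ds$$
on continuous functions with $|v|\le1$ and $v(t+\pi/\omega)=-v(t)$. It is continuous and preserves this antiperiodicity. Also $|\mathcal Tv|\le C/\omega$, and $\frac d{dt}\mathcal Tv=R(g,v)$ is bounded. Schauder's theorem gives a fixed point $v$, which solves $\dot v=R(g,v)$ with $|v|\le C/\omega$.

As $\omega\to\infty$, we have $\omega v(0)\to\frac{\kappa\gamma}2\int_0^\pi\sin^{1-a}s\,ds>0$. So for large $\omega$, $v\ne0$ at every zero of $g$, and $r>0$. Define $\theta$ by (2) with $\theta(0)=0$. Its derivative is bounded and antiperiodic, so $|\theta|\le C$. The computation behind (3) gives
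$$g\dot\theta=-\frac d{dt}\frac{\beta v^2}{2\kappa\gamma}-r^{-a}\Big((1-\beta)g^2+\frac{\beta(1-\gamma)}\gamma v^2\Big).$$
The last term is at most $C\omega^{-2}|\sin\omega t|^{-a}$ in absolute value. Since $a<1$, we obtain $|\int_0^tg\dot\theta|\le C$ for $t\le\omega^2$.

The second mode is this one shifted in time by $\pi/(2\omega)$. It obeys the same bounds, and the two gradients satisfy $g_1^2+g_2^2=1$.

**Step 2: modes with a small gradient.** Put
$$\bar v(\varphi)=\cos\varphi,\qquad\bar g(\varphi)=\frac\nu{\kappa\gamma}\sin\varphi-\frac{1-\gamma}\gamma\cos\varphi,\qquad\bar r=(\bar g^2+\bar v^2)^{1/2}.$$
Then $\max\{c\nu,|\cos\varphi|\}\le\bar r\le C$. Moreover, $\beta\bar v-(1-\beta)\bar g=A\cos(\varphi+\varphi_0)$ for constants $\varphi_0$ and $A\in[1/2,C]$.

Let $b=\int_0^{2\pi}\bar r^a\in[c,C]$, and let $\phi$ solve $\phi'=b\,\bar r(\phi)^{-a}$. Then $\phi'\ge c$. Since $\bar r$ is $\pi$-periodic, $\phi(s+\frac12)=\phi(s)+\pi$. For $\lambda\in[1,2]$ and $s_0\in\{0,\frac14\}$, define
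$$\varphi=\phi(\lambda\omega t+s_0),\quad\rho=(\lambda b\omega^4)^{-1/a},\quad(\theta,v,g)=\Big(\frac{\rho A}\nu\sin(\varphi+\varphi_0),\ \rho\bar v(\varphi),\ \rho\bar g(\varphi)\Big).$$
Here $\dot\varphi=\nu r^{-a}$, and substitution in (2) shows that this is a mode. We have $cm^{-1/2}\le\rho/\nu\le Cm^{-1/2}$, $|\dot\theta|\le C\rho^{1-a}$ and $|\dot g|\le C\rho\omega\nu^{-a}$. Hence
$$|\theta|\le\frac C{\sqrt m},\qquad|g|+|v|\le\frac{C\nu}{\sqrt m},\qquad|\dot\theta|+|\dot g|\le\frac{C\omega}{\sqrt m},\qquad|g\dot\theta|\le\frac C{\omega^2m}.\tag{11}$$

**Step 3: separation.** The function $U(s)=\sin(\phi(s)+\varphi_0)$ is $1$-periodic. We claim that
$$\sum_{s_0\in\{0,1/4\}}|U(s+h+s_0)-U(s+s_0)|^2\ge c\,\mathrm{dist}(h,\mathbb Z)^2.\tag{12}$$
It suffices to take $0\le h\le1/2$. Each difference has the form $2\cos M\sin D$, where $M$ is the mean of the two phases and $D\in[ch,\pi/2]$ is half their difference. Since $\phi(\cdot+\frac14)-\phi(\cdot)\in[c,\pi-c]$, the two values of $M$ differ by an amount in $[c,\pi-c]$. One of them therefore has $|\cos M|\ge c$, which proves (12).

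Next, for large $m$ there are $\lambda_1,\dots,\lambda_m\in[1,2]$ with
$$\frac1m\sum_j\mathrm{dist}(\lambda_jh,\mathbb Z)^2\ge c\min\{h,1\}^2\qquad(0\le h\le m^2).\tag{13}$$
For $h\le1/4$, any choice works. Choose the $\lambda_j$ independently and uniformly. For fixed $h\ge1/4$, each summand has mean at least an absolute constant $c_1>0$. By Hoeffding's inequality, the average is below $c_1/2$ with probability at most $e^{-cm}$. The average is $2$-Lipschitz in $h$, so a union bound over a grid of mesh $c_1/8$ proves (13).

**Step 4: the objective.** Collect the two modes of Step 1 and the $2m$ modes indexed by $(\lambda_j,s_0)$ into vectors $\theta,v,g\in\mathbb R^{2m+2}$. Set $x(s)=\theta(s/\omega)$ and $y(s)=g(s/\omega)$ for $0\le s\le\omega^3$, noting that $\omega^3\le m^2$. By Step 1 and (11)–(13), these curves satisfy the hypotheses of Lemma 2 with $\Lambda=C$.

Take the resulting function on $\mathbb R^{2m+3}$, and add $\theta_i^2/2$ for each remaining coordinate. The modes, padded with zeros, solve (2) for this objective on $[0,\omega^2]$. Along them $\|\nabla f\|\ge1$, and $V(0)\le C$.

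This is the only solution on $[0,\omega^2]$ from its initial state. Near the curve, each padded coordinate decouples and has its own nonincreasing energy, initially zero, so it stays at rest. In the other coordinates $r_i>0$, so the vector field is locally Lipschitz. Hence every solution has $T_s\ge\omega^2\ge cN$. □
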